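\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Ksw}{K_{\mathrm{swap}}}

\title{A Short Proof of the $T^{-1/3}$ Rate for Online $\ell_1$-Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{online multicalibration}, a learner makes $T$ predictions against an adversary and must be calibrated on every group in a family $\calH$. The first main theorem of Ghuge, Muthukumar and Singla (2025) states that expected $\ell_1$ error $O(T^{-1/3}\sqrt{\log(6T|\calH|)})$ is attainable in time linear in $|\calH|$ and polynomial in $T$. The proofs of this rate that we know all pass through the regret bound of an online learning algorithm.

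We give a self-contained proof that takes less than a page and uses no regret bound, minimax theorem, or concentration inequality. The learner keeps a betting account for each signed group and each prediction value, and predicts so that the total wealth does not grow in expectation. Miscalibration would make some account exponentially rich, so Jensen's inequality finishes the proof. The argument also bounds the larger \emph{swap} error, and it replaces the square root of the logarithm by a cube root.
\end{abstract}

\section{Introduction}

Probability forecasts guide decisions about patients, borrowers and the weather, and the people who rely on them need to be able to take them at face value. \emph{Calibration} \citep{dawid82} formalizes this: over the rounds on which the forecast is $p$, the outcomes should average to about $p$. \citet{fv98} showed that a randomized forecaster can be calibrated even when an adversary picks the outcomes.

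A calibrated forecaster may still overestimate on one part of the population and underestimate on another. \emph{Multicalibration} \citep{hkrr18} excludes this for every group in a given family $\calH$. For finite families, online $\ell_1$ error $\widetilde O(T^{-1/3})$ is achievable \citep{gms25,nrrx25}, and the exponent is optimal \citep{clnr26}. The upper bound is usually assembled from a reduction to online learning, a regret analysis, and a concentration argument that relates the sampled predictions to their distributions. This suggests the following question.

\begin{quote}
\emph{Can the optimal rate for online $\ell_1$-multicalibration be proved directly, without regret or concentration bounds?}
\end{quote}

We show that it can. The rest of this section gives the model, the result, and the idea of the proof.

\subsection{Online Multicalibration}

We use the model of \citet{gms25}. Let $\calX$ be a set of contexts, let $B>0$, and let $\calH$ be a nonempty family of functions $h:\calX\to[-B,B]$, called groups. The learner knows the horizon $T$ and chooses a grid $\calP=\{0,\frac1m,\dots,1\}$. Round $t=1,\dots,T$ has three steps.
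\begin{enumerate}\setlength{\itemsep}{0pt}
\item Knowing the past, the adversary fixes $\x_t\in\calX$ and $y_t\in[0,1]$, and discloses $\x_t$.
\item The learner makes a randomized prediction $p_t\in\calP$.
\item The adversary discloses $y_t$.
\end{enumerate}
We call $S(p)=\{t\le T: p_t=p\}$ the \emph{bucket} of $p$. Logarithms are natural, and running time counts arithmetic operations, random draws, and evaluations of functions in $\calH$.

\begin{definition}[Multicalibration Errors]
The $\ell_1$-multicalibration error and its swap version \citep{gkr23} are
\begin{align*}
K(\calH)&=\frac1T\,\sup_{h\in\calH}\,\sum_{p\in\calP}\Big|\sum_{t\in S(p)}h(\x_t)(y_t-p)\Big|,\\
\Ksw(\calH)&=\frac1T\,\sum_{p\in\calP}\,\sup_{h\in\calH}\Big|\sum_{t\in S(p)}h(\x_t)(y_t-p)\Big|.
\end{align*}
\end{definition}
On every transcript, $K(\calH)\le\Ksw(\calH)\le B$.

\subsection{Our Results}

Our contribution is a short proof of the following theorem.

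\begin{theorem}\label{thm:main}
For finite $\calH$, there is an algorithm with running time $O(|\calH|\,T\log(2T))$ that guarantees, against every adaptive adversary,
\[
\E[K(\calH)]\;\le\;\E[\Ksw(\calH)]\;\le\;8B\left(\frac{\log(6T|\calH|)}{T}\right)^{1/3}.
\]
\end{theorem}

Since $\log(6T|\calH|)>1$, the right side is at most $8BT^{-1/3}\sqrt{\log(6T|\calH|)}$. Thus Theorem~\ref{thm:main} contains Theorem~1.1 of \citet{gms25}, including its running time. The whole proof is in Section~\ref{sec:proof}.

Section~\ref{sec:ext} derives a high-probability version and recovers their Theorem~1.2 on infinite families. \citet{gms25} also state a separate oracle-efficient bound of $\widetilde O(T^{-1/4})$, in the transductive and small-separator settings. Our argument gives $\widetilde O(T^{-1/3})$ in the first setting without an oracle. We make no claim about the second.

\paragraph{Comparison to earlier proofs.}
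\citet{gms25} reduce multicalibration to an online problem with product rewards, and reduce that problem to linear optimization over a mixed-norm ball. They solve the latter with $|\calH|$ copies of gradient descent combined by multiplicative weights, and return to the sampled predictions by a vector Azuma--Hoeffding inequality. The approaches of \citet{nrrx25}, \citet{hlss25} and \citet{fp26} get the exponent from the refined expert algorithm of \citet{clw21}. \citet{nr26} need only ordinary exponential weights, and obtain a better dependence on $|\calH|$ for the non-swap error. However, they use one expert for each group and each of the $2^{m+1}$ sign patterns, and then need a factorization to run in polynomial time. None of these components appears in our proof.

\paragraph{Comparison to \citet{oko26erm}.}
The closest argument we know is the online step in the batch swap multicalibration algorithm of \citet[Section~1.3.2]{oko26erm}. It also avoids sign patterns. It measures each residual from the \emph{mean} of the randomized prediction, a device that our proof uses too. That algorithm runs exponential weights separately at each grid value and adds up $m+1$ second-order regret bounds. The resulting guarantee concerns residuals weighted by the prediction probabilities, so a concentration step is still needed to bound $K(\calH)$. We instead keep one unnormalized pool of weights and update only the bucket that was actually drawn. The total weight is then a supermartingale, and this one fact replaces both the regret bounds and the concentration step.

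\subsection{Our Techniques}

For each group, sign and grid value $p$, imagine a gambler who bets a small fraction of her wealth on the residual whenever the prediction is $p$. The proof bounds the gamblers' total wealth from both sides.

\medskip
\noindent{\bf The Total Wealth Does Not Grow.}
Once the context is known, the gamblers' net bet is a function of the prediction. We interpolate this function linearly, take a zero $q_t$ (or a suitable endpoint), and round $q_t$ to the grid without bias. Bets are settled on $y_t-q_t$. This number does not depend on the rounding, so a net bet of mean zero has a payoff of mean zero.

\medskip
\noindent{\bf Each Bucket Pays Only for Its Own Rounds.}
A potential with one term per group, sign and bucket already appears in \citet{gjnpr22}. Their potential is allowed to grow in every round, which charges each bucket for all $T$ rounds and leads to an $\ell_1$ rate of $T^{-1/4}$. In our proof, the second-order loss and the rounding loss appear only in the lower bound on an individual gambler's wealth, and only on the rounds in which she bets. Summing over buckets therefore counts each round once, which gives $T^{-1/3}$.

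\section{Further Related Work}

\noindent{\bf Calibration.}
Randomizing between two adjacent grid values at a sign change is a classical step \citep{foster99,abh11}, and is the halfspace oracle of \citet{gms25}. Computing a deterministic forecast by interpolation and then rounding it at random goes back to \citet{kf08}. \citet{hart22} gives a short, nonconstructive minimax proof of the $T^{-1/3}$ rate without groups.

\medskip
\noindent{\bf Multicalibration.}
The swap rate $\widetilde O(T^{-1/3})$ is due to \citet{hlss25}, and the analysis of \citet{oko26erm} has the same dependence on $\log|\calH|$ as Theorem~\ref{thm:main}. \citet{oko26fast} studies a finer, second-order form of multicalibration. We claim novelty for the proof and not for the rates.

\medskip
\noindent{\bf Betting and Defensive Forecasting.}
Choosing forecasts so that a gambler cannot profit is the method of \emph{defensive forecasting} \citep{vts05}, whose randomized form is due to \citet{vs05}. Our algorithm is an instance of this method, and our rule for $q_t$ is that of \citet{vts05}. The linear wealth update, and its analysis through $\log(1+z)\ge z-z^2$, are those of the Prod algorithm \citep{cms07}.

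\section{Reducing Multicalibration to Betting}\label{sec:proof}

In this section we state the algorithm and prove Theorem~\ref{thm:main}.

\subsection{The Algorithm}

Fix an integer $m\ge2$ and let $\calG=\{\pm h/B:h\in\calH\}$. Each pair $(g,p)\in\calG\times\calP$ has an account, whose wealth after round $t$ is $W_t(g,p)$.

\begin{algorithm}[H]
\caption{\textsc{Multicalibration by Betting}}
\label{alg:bet}
\begin{algorithmic}[1]
\State set $W_0(g,p)=1$ for all $g\in\calG$ and $p\in\calP$
\For{$t=1,\dots,T$}
\State given $\x_t$, define $A_t(p)=\sum_{g\in\calG}W_{t-1}(g,p)\,g(\x_t)$ for $p\in\calP$
\State extend $A_t$ to $[0,1]$ by linear interpolation between adjacent grid values
\State let $q_t=0$ if $A_t(0)\le0$; else let $q_t=1$ if $A_t(1)\ge0$; else let $q_t$ be a zero of $A_t$
\State round $q_t$ up or down to the grid at random, with mean $q_t$, and predict the result $p_t$
\State given $y_t$, set $W_t(g,p_t)=W_{t-1}(g,p_t)\big(1+\frac1m\,g(\x_t)(y_t-q_t)\big)$ for all $g\in\calG$
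\State keep $W_t(g,p)=W_{t-1}(g,p)$ for all $g\in\calG$ and $p\ne p_t$
\EndFor
\end{algorithmic}
\end{algorithm}

In the last case of line~5 we have $A_t(0)>0>A_t(1)$, so a zero exists by continuity. Every update factor lies in $[\frac12,\frac32]$, so all accounts stay positive and bounded.

\subsection{Analysis}

Let $Z_t=\sum_{g\in\calG}\sum_{p\in\calP}W_t(g,p)$ be the total wealth. We first show that it does not grow in expectation.

\begin{lemma}\label{lem:upper}
We have $\E[Z_T]\le Z_0$.
\end{lemma}
\begin{proof}
By the update rule, $Z_t-Z_{t-1}=\frac1m A_t(p_t)(y_t-q_t)$. Condition on the past and on $(\x_t,y_t)$, so that only the rounding is random. The prediction $p_t$ has mean $q_t$ and is supported on an interval where $A_t$ is affine, so $A_t(p_t)$ has mean $A_t(q_t)$. Hence $Z_t-Z_{t-1}$ has conditional mean $\frac1m A_t(q_t)(y_t-q_t)$. Since $y_t\in[0,1]$, this is at most $0$ in each of the three cases of line~5.
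\end{proof}

Next we show that a biased bucket forces the total wealth to be large.

\begin{lemma}\label{lem:lower}
On every transcript, for all $g\in\calG$ and $p\in\calP$,
\[
\sum_{t\in S(p)}g(\x_t)(y_t-p)\;\le\;m\log Z_T+\frac{2|S(p)|}{m}.
\]
\end{lemma}
\begin{proof}
For $|z|\le\frac12$ we have $\log(1+z)\ge z-z^2$: the difference has derivative $z(1+2z)/(1+z)$, so it is smallest at $z=0$, where it vanishes. Using $Z_T\ge W_T(g,p)$, then this inequality, and then $|q_t-p|\le\frac1m$ for $t\in S(p)$, we get
\begin{align*}
\log Z_T\;\ge\;\sum_{t\in S(p)}\log\Big(1+\frac{g(\x_t)(y_t-q_t)}{m}\Big)
&\;\ge\;\sum_{t\in S(p)}\Big(\frac{g(\x_t)(y_t-q_t)}{m}-\frac1{m^2}\Big)\\
&\;\ge\;\sum_{t\in S(p)}\Big(\frac{g(\x_t)(y_t-p)}{m}-\frac2{m^2}\Big).
\end{align*}
Multiply by $m$ and rearrange.
\end{proof}

It remains to add up the buckets and choose $m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
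In Lemma~\ref{lem:lower}, maximize over $g\in\calG$ and sum over the $m+1$ values of $p$. Since $\calG$ contains both signs of each $h/B$ and the buckets partition the rounds,
\begin{equation}\label{eq:pathwise}
\frac{\Ksw(\calH)}{B}\;\le\;\frac{m(m+1)}{T}\log Z_T+\frac2m.
\end{equation}
Let $L=\log(6T|\calH|)$ and $u=(T/L)^{1/3}$, so that the claimed bound is $8B/u$. If $u\le1$, any predictions meet it, because $\Ksw(\calH)\le B$. Otherwise take $m=\lceil u\rceil$. Then $2\le m\le2u$ and $m+1\le3u\le3T$, so $Z_0\le2|\calH|(m+1)\le6T|\calH|$. Jensen's inequality and Lemma~\ref{lem:upper} give $\E[\log Z_T]\le\log Z_0\le L$. Taking expectations in \eqref{eq:pathwise},
\[
\frac{\E[\Ksw(\calH)]}{B}\;\le\;\frac{6u^2L}{T}+\frac2u\;=\;\frac8u.
\]

For the running time, initialization costs $O(m|\calH|)$. Computing one value $A_t(p)$ costs $O(|\calH|)$, as does updating the accounts of $p_t$. In the last case of line~5, binary search uses $O(\log m)$ values of $A_t$ to find adjacent grid points $a<b$ with $A_t(a)>0\ge A_t(b)$, and $q_t$ solves a linear equation on $[a,b]$. The total is $O(|\calH|\,T\log(2T))$.
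\end{proof}

\section{Extensions}\label{sec:ext}

Three further guarantees follow from the same two lemmas.

\subsection{A High-Probability Bound}

\begin{corollary}
For finite $\calH$ and $\delta\in(0,1)$, there is an algorithm with the running time of Theorem~\ref{thm:main} such that $\Ksw(\calH)\le8B\big(\log(6T|\calH|/\delta)/T\big)^{1/3}$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $L=\log(6T|\calH|/\delta)$. By Lemma~\ref{lem:upper} and Markov's inequality, $\log Z_T\le\log(Z_0/\delta)\le L$ with probability at least $1-\delta$. Substitute this in \eqref{eq:pathwise}.
\end{proof}

\subsection{Infinitely Many Groups}

Call $\calH_\beta\subseteq\calH$ a \emph{$\beta$-cover} if each $h\in\calH$ has some $h'\in\calH_\beta$ with $\sup_{\x}|h(\x)-h'(\x)|\le\beta$.

\begin{corollary}
Given a finite $\beta$-cover $\calH_\beta$, there is an algorithm with running time $O(|\calH_\beta|\,T\log(2T))$ and
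\[
\E[K(\calH)]\;\le\;\E[\Ksw(\calH)]\;\le\;8B\left(\frac{\log(6T|\calH_\beta|)}{T}\right)^{1/3}+\beta.
\]
\end{corollary}
\begin{proof}
Replacing $h$ by $h'$ changes the sum over bucket $S(p)$ by at most $\beta|S(p)|$. Hence $\Ksw(\calH)\le\Ksw(\calH_\beta)+\beta$, and we apply Theorem~\ref{thm:main} to $\calH_\beta$.
\end{proof}

\paragraph{Application: Linear Functions.}
Let $\calH$ consist of the linear functions on $[0,1]^d$ whose coefficient vectors have $\ell_1$ norm at most $B$. A $\beta$-net of these vectors in the $\ell_1$ norm is a $\beta$-cover, and the usual volume argument gives one of size at most $(1+2B/\beta)^d$. Taking $\beta=BT^{-1/3}$ yields expected error $O\big(B(d\log(2T)/T)^{1/3}\big)$.

\subsection{The Transductive Setting}

Suppose that the contexts come from a known set $\{\x^1,\dots,\x^D\}$. It is a standard observation that calibration on each context separately then suffices, so the learner never has to consult $\calH$.

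\begin{corollary}
In the transductive setting, there is an algorithm with running time $O(DT\log(2T))$ that makes no oracle calls and guarantees $\E[K(\calH)]\le8B\big(D\log(6TD)/T\big)^{1/3}$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:bet} with $\calG$ consisting of the indicators of the $D$ contexts and their negatives. Let $S(p,j)=\{t\in S(p):\x_t=\x^j\}$. The two accounts belonging to $\x^j$ and $p$ change only on these rounds, so the proof of Lemma~\ref{lem:lower} gives
\[
\Big|\sum_{t\in S(p,j)}(y_t-p)\Big|\;\le\;m\log Z_T+\frac{2|S(p,j)|}{m}.
\]
By the triangle inequality, $T\,K(\calH)/B$ is at most the sum of the left side over $p$ and $j$. Therefore
\[
\frac{K(\calH)}{B}\;\le\;\frac{m(m+1)}{T}\,D\log Z_T+\frac2m .
\]
Now argue as in the proof of Theorem~\ref{thm:main}, with $L=D\log(6TD)$ and $Z_0=2D(m+1)\le6TD$.
\end{proof}

\end{document}
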